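# The A/B Testing Problem with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-neutral firm pays a constant cost per user for a Gaussian signal of an idea's quality, and then decides whether to implement the idea. The classical solution of this problem relies on a Gaussian prior. We allow any log-concave prior under which quality can take either sign, and prove four results. First, the elasticity of the marginal value of data is strictly decreasing in the sample size. The value of an experiment is therefore convex and then concave, or concave throughout if the prior mean is zero. Second, when experimenting is strictly profitable, the optimal sample size is unique, and at that size the optimal threshold t-statistic is below 1.6 in absolute value. Third, under the same condition, the optimal size is strictly quasiconcave in the prior's location, in the overall scale of quality, and in the noise level. Fourth, a density that is continuous and positive on an open interval, and zero elsewhere, is log-concave if and only if the elasticity is decreasing after every pilot experiment and for every implementation cost in that interval.

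## 1 Introduction

A firm that runs an A/B test has to decide how many users to put in it. The answer depends on how the value of the test grows with its size. This value need not be concave, because a very small test almost never changes a decision (Radner and Stiglitz, 1984). Equating marginal value to marginal cost is thus reliable only when the global shape of the value is known.

For Gaussian priors the shape is known from a closed form (Grundy et al., 1956; Raiffa and Schlaifer, 1961). Azevedo, Mao, Montiel Olea, and Velez (2021), henceforth AMMV, use this formula to show that the value is convex and then concave, to identify the optimal sample size, and to derive comparative statics. Their argument does not cover Laplace, logistic, uniform, skew-normal, or truncated normal priors.

We study all log-concave priors that put mass on both sides of zero, with no symmetry or smoothness assumption. Our main result is that the elasticity of the marginal product of data is strictly decreasing (proposition 2). This is stronger than the convex-then-concave shape.

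When experimenting is strictly profitable, the result gives a unique optimal sample size and an explicit upper bound on it. We also show that the one-sided 5% significance rule is too strict at that size (proposition 3), and we derive comparative statics (proposition 4). Finally, among densities that are continuous and positive on the interior of an interval support, log-concavity is necessary if decreasing elasticity is to survive pilot experiments and implementation costs (proposition 5).

In place of a closed form, we express the elasticity and its derivative through four cumulants of a transformed posterior. We show that the transformation preserves strong log-concavity. We then prove an inequality between the cumulants of a strongly log-concave variable, which determines the sign of the derivative.

Section 2 sets up the problem, section 3 states the results, and section 4 gives examples. Section 5 concludes, and the appendix contains all proofs.

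## 2 Model

### 2.1 The Model

An idea has quality $\Delta$ with prior distribution $G$. Throughout, we assume that $G$ has a finite mean $M$ and gives positive probability to both $\{\Delta>0\}$ and $\{\Delta<0\}$. Without the second assumption, data are worthless.

An experiment of size $n\in(0,\infty)$ costs $cn$, with $c>0$. It produces a signal $\hat\Delta$ that is $N(\Delta,\sigma^2/n)$ given $\Delta$. The firm picks $n\ge 0$ and a rule $S\in\{0,1\}$ based on the signal to maximize $\mathbb E[S\Delta]-cn$.

The prior is *log-concave* if it has a density $g$ such that $\log g:\mathbb R\to[-\infty,\infty)$ is concave. In that case $g$ is continuous and positive at zero, and $G$ has moments of all orders.

### 2.2 Related Literature

The model is that of AMMV without the Gaussian prior. Our propositions 2 and 3 extend the shape and optimality statements in their propositions 2 and 3. Our proposition 4 extends their comparative statics of the sample size in the prior mean, and those in the prior variance when the mean is zero.

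For general priors, Azevedo et al. (2020) derive the threshold rule, a formula for the marginal product, and its behavior as $n\to0$ and $n\to\infty$. Radner and Stiglitz (1984) and Chade and Schlee (2002) study small amounts of information. Frazier and Powell (2010) prove eventual concavity in ranking and selection problems. These results do not restrict the number of inflection points for a non-Gaussian prior.

The global results we know of use explicit formulas. Keppo et al. (2008) obtain a hill-shaped marginal value and a monotone demand elasticity for two-point priors. Sudijono et al. (2024) and You (2026) use the Gaussian formula to allocate samples. Sudijono et al. note that their Theorem 1 holds for any prior whose production function is convex and then concave. Proposition 2 supplies that hypothesis for log-concave priors with nonzero mean.

We borrow three tools. The zero-bias transform is due to Goldstein and Reinert (1997). Comparing expectations by counting crossings of densities goes back to Karlin and Novikoff (1963). Matching moments with a piecewise log-affine density is the approach of Eskenazis et al. (2018), which we use relative to a Gaussian weight. To our knowledge, lemmas 1 and 5 in the appendix are new.

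### 2.3 Notation and the Production Function

Following Azevedo et al. (2020), the *production function* is
$$f(n):=\mathbb E\big[\mathbb E[\Delta\mid\hat\Delta]^+\big]-M^+,\qquad f(0):=0 .$$
The firm's problem is to maximize $f(n)-cn$. The *elasticity of the marginal product* is
$$\varepsilon(n):=\frac{nf''(n)}{f'(n)} .$$
We write $\tau:=n/\sigma^2$ for the precision, so the t-statistic is $\sqrt\tau\,\hat\Delta$. The standard normal density and distribution function are $\phi$ and $\Phi$.

If $X$ has mean zero and positive finite variance, its *zero-bias transform* $X^\circ$ has density $x\mapsto \mathbb E[X1\{X>x\}]/\mathbb E[X^2]$. When $X$ has moments of all orders, Fubini's theorem gives, for every polynomial $\psi$,
$$\mathbb E[X\psi(X)]=\mathbb E[X^2]\;\mathbb E[\psi'(X^\circ)].\tag{1}$$

## 3 Main Results

### 3.1 Optimal Implementation Strategy

The firm implements the idea when the posterior mean is positive. The curvature of $f$ depends only on the signal at which the firm is indifferent and on its posterior there.

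**Proposition 1** (Threshold and Elasticity)**.** *For any prior and any $n>0$, there is a unique $t_n^*$ such that the posterior mean is positive if and only if the t-statistic exceeds $t_n^*$. Both $t_n^*$ and $f$ are smooth on $(0,\infty)$, and $f'>0$.*

*Let $X_n$ have the posterior distribution of $\sqrt\tau\,\Delta$ when the t-statistic equals $t_n^*$. Let $k_1,\dots,k_4$ be the cumulants of $W_n:=X_n^\circ-t_n^*$. Then*
$$2\varepsilon(n)=k_1^2-3k_2-1,\tag{2}$$
$$4n\,\varepsilon'(n)=-2(k_1+k_3)^2+2k_3^2+5k_4-6k_2(1-k_2).\tag{3}$$

The threshold rule is known, and the contribution here is (2) and (3). For a $N(M,s^2)$ prior, $t_n^*=-M/(s^2\sqrt\tau)$ and $W_n\sim N(-t_n^*,\theta_n)$, where $\theta_n=s^2/(s^2+\sigma^2/n)$. Setting (2) to zero gives $t_n^{*2}=1+3\theta_n$, whose solution is the inflection point in AMMV.

### 3.2 Production Function and Optimal Experimentation Strategy

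**Proposition 2** (Production Function)**.** *Let the prior be log-concave. Then $\varepsilon'(n)<0$ for every $n>0$, and $f$ is bounded and continuous on $[0,\infty)$. Moreover:*

1. *If $M\neq0$, then $\varepsilon$ falls from $+\infty$ to $-2$, and $f'(0+)=0$. If $\hat n$ is the zero of $\varepsilon$, then $f$ is strictly convex on $[0,\hat n]$ and strictly concave on $[\hat n,\infty)$.*
2. *If $M=0$, then $\varepsilon$ falls from $-1/2$ to $-2$, $f'(0+)=\infty$, and $f$ is strictly concave. In this case we set $\hat n:=0$.*
3. *The function $n^2f'(n)$ is strictly increasing, with limit $\sigma^2g(0)/2$.*

The limit in part 3 is the large-sample approximation of Azevedo et al. (2020, Theorem 1). Under log-concavity, that approximation is an upper bound at every sample size.

We say that experimenting is *strictly profitable* if $f(n)>cn$ for some $n$.

**Proposition 3** (Optimal Experimentation Strategy)**.** *Let the prior be log-concave and let experimenting be strictly profitable.*

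1. *The equation $f'(n)=c$ has exactly two solutions if $M\ne0$ and exactly one if $M=0$. The largest solution is the unique optimal sample size $n^*$.*
2. *We have $\hat n<n^*<\sigma\sqrt{g(0)/(2c)}$. The ratio of $n^*$ to the upper bound tends to one as $c\to0$.*
3. *The threshold satisfies $|t^*_{n^*}|<8/5$. The constant $8/5$ cannot be replaced by any number below $\sqrt2$.*

For a fixed sample size, any threshold is optimal under some Gaussian prior. Part 3 shows that this is no longer true once the size is chosen optimally. In this model, no log-concave prior, noise level, and cost make the critical value $1.645$ part of a strictly profitable optimal strategy.

For comparative statics, write $\Delta=M+sZ$, where $Z$ has a fixed log-concave distribution with mean zero and variance one.

**Proposition 4** (Comparative Statics)**.** *On the set of parameters where experimenting is strictly profitable:*

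1. *$n^*$ is strictly quasiconcave in $M$, and $\partial n^*/\partial M$ has the sign of $-\partial t_n^*/\partial n$ at $n=n^*$. If $Z$ is symmetric, then $\partial n^*/\partial M>0$ if and only if $M<0$.*
2. *Holding $M/s$ fixed, $\log n^*$ is strictly concave in each of $\log c$, $\log\sigma$, and $\log s$, with*
$$\frac{\partial\log n^*}{\partial\log c}=\frac1{\varepsilon(n^*)}<-\frac12,\qquad 
\frac{\partial\log n^*}{\partial\log \sigma}=2+\frac2{\varepsilon(n^*)},\qquad
\frac{\partial\log n^*}{\partial\log s}=-2-\frac3{\varepsilon(n^*)} .$$

Thus noisier data call for a larger experiment exactly when $\varepsilon(n^*)<-1$. Scaling up quality calls for a larger experiment exactly when $\varepsilon(n^*)>-3/2$.

For a Gaussian prior with $M=0$, the latter condition is $n^*<\tilde n:=2\sigma^2/s^2$, or equivalently $f'(\tilde n)<c$. This is the cutoff in AMMV's proposition 4. Their March 2021 version lists the cases $f'(\tilde n)<c$ and $f'(\tilde n)>c$ with the signs interchanged.

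### 3.3 The Role of Log-Concavity

Suppose the firm has already seen a Gaussian pilot experiment and must pay $d\in\mathbb R$ to implement the idea. It then faces the A/B testing problem whose prior is the distribution of $\Delta-d$ given the pilot. We call this a *continuation problem*.

**Proposition 5** (Converse)**.** *Let the prior have a density $g$ that is continuous and positive on an open interval $J$ and zero elsewhere. Then $g$ is log-concave if and only if $\varepsilon$ is nonincreasing in every continuation problem, for every pilot size, pilot result, and $d\in J$.*

## 4 Illustrative Numerical Examples

AMMV take $M=-5$, $s=5$, and $\sigma=30$. The table compares their optimal sample sizes with the upper bound in proposition 3, rounded up. It also gives the bound for a Laplace prior with the same mean and variance.

| Cost of 1,000 units | 1 | 0.5 | 0.1 |
|---|---|---|---|
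| Gaussian prior: $n^*$ reported by AMMV | 110 | 172 | 430 |
| Gaussian prior: upper bound | 148 | 209 | 467 |
| Laplace prior: upper bound | 125 | 176 | 394 |

At the lowest cost, the bound alone shows that the Laplace prior calls for a smaller experiment than the Gaussian prior.

Our second example shows that thin tails do not suffice for proposition 2. Let $\sigma=1$, and give each $\delta\in\{-4,-1,1,4\}$ a probability proportional to $a_\delta e^{\delta^2/2-3\delta}$, where $a_{\pm1}=128$ and $a_{\pm4}=7$.

At $n=1$ the threshold is $3$, and $X_1$ has probabilities proportional to $a_\delta$. Hence $\mathbb E X_1^4/\mathbb EX_1^2=8$ and $\mathbb E X_1^6/\mathbb EX_1^2=120$. By (1), $(k_1,k_2,k_3,k_4)=(-3,\tfrac83,0,\tfrac83)$. Proposition 1 gives $\varepsilon(1)=0$ and $\varepsilon'(1)=11/2$, so $f$ turns from concave to convex at $n=1$.

## 5 Conclusion

The shape of the Gaussian production function, and the resulting rule for the sample size, follow from log-concavity alone. A firm with a log-concave prior can solve the first-order condition on the decreasing branch of $f'$ and compare the result with not experimenting.

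We leave two questions open. The best constant in proposition 3 lies in $[\sqrt2,8/5]$, and we have not determined it. We also have not shown that $n^*$ is quasiconcave in $s$ when a nonzero $M$, rather than $M/s$, is held fixed.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* Let $\nu(t):=\int\phi(\sqrt\tau\delta-t)\,dG(\delta)$ be the density of the t-statistic. Let $\kappa_j(t)$ be the posterior cumulants of $\sqrt\tau\Delta$ given $t$. The posteriors form an exponential family in $t$, so
$$(\log\nu)'=\kappa_1-t,\qquad \kappa_j'=\kappa_{j+1}.\tag{4}$$
In particular $\kappa_1'>0$. Also $\kappa_1$ takes both signs, because $G$ has mass on both sides of zero. Its unique zero $t_n^*$ is smooth in $n$ by the implicit function theorem. The Gaussian factor justifies differentiating under the integrals, here and below.

Let a dot denote $2n\,d/dn$. Put $Y:=\sqrt\tau\delta-t_n^*$, so that $\dot Y=Y-\rho$ with $\rho:=\dot t_n^*-t_n^*$. Define $I_j:=\int Y^j\phi(Y)\,\delta\,dG(\delta)$. Then $I_0=0$ and $f+M^+=\int\Phi(Y)\,\delta\,dG$. Therefore
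$$2nf'(n)=I_1=\nu(t_n^*)\,\kappa_2(t_n^*)/\sqrt\tau>0,\tag{5}$$
$$\dot I_j=j(I_j-\rho I_{j-1})-I_{j+2}+\rho I_{j+1}.$$

Let $w_j:=\mathbb E W_n^j$. By (1), $I_{j+1}=(j+1)w_jI_1$. The case $j=0$ of the recursion gives $\rho=2w_1$. With $r_n:=\mathbb EX_n^3/\mathbb EX_n^2$, this and (1) give
$$k_1=\frac{r_n}2-t_n^*,\qquad k_2=\frac{\mathbb EX_n^4}{3\,\mathbb EX_n^2}-\frac{r_n^2}4,\qquad \dot t_n^*=r_n-t_n^*.\tag{6}$$
The cases $j=1,2,3$ read
$$\frac{\dot I_1}{I_1}=1-3w_2+4w_1^2,\qquad \frac{\dot I_2}{I_1}=6w_1w_2-4w_3,\qquad \frac{\dot I_3}{I_1}=9w_2-12w_1^2-5w_4+8w_1w_3 .$$
By (5), the first expression equals $2+2\varepsilon$, which proves (2).

Differentiating $w_1=I_2/(2I_1)$ and $w_2=I_3/(3I_1)$ gives
$$\dot k_1=-w_1-2w_3+6w_1w_2-4w_1^3=-k_1-2k_3,$$
$$\dot k_2=2k_2-\tfrac53w_4+\tfrac{20}3w_1w_3+3w_2^2-16w_1^2w_2+8w_1^4=2k_2(1-k_2)-\tfrac53k_4 .$$
The last step uses $k_4=w_4-4w_1w_3-3w_2^2+12w_1^2w_2-6w_1^4$. Finally, $4n\varepsilon'=2k_1\dot k_1-3\dot k_2$, which is (3). □

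### A.2 Proof of Proposition 2

Let $\mathcal S$ be the class of random variables with density $\phi h$, where $h$ is log-concave, *excluding* normal variables of variance one. Such variables are called strongly log-concave. The class is closed under translation and reflection. We need five lemmas.

**Lemma 1.** *If $X\in\mathcal S$ has mean zero and density $\phi h$, then $h$ is bounded and $X^\circ\in\mathcal S$.*

*Proof.* After a reflection, we may assume that $h$ is nondecreasing on $(-\infty,0]$. If it were nondecreasing on all of $\mathbb R$, the zero mean would force it to be constant, which is excluded. So there is a finite $x_0\ge0$ such that $h$ is nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$. A log-concave function is locally bounded, so $h$ is bounded.

The density of $X^\circ$ is proportional to $\phi\tilde h$, where
$$\phi(x)\tilde h(x)=\int_x^\infty y\phi(y)h(y)\,dy=-\int_{-\infty}^xy\phi(y)h(y)\,dy .$$
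The function $\tilde h$ vanishes outside the interior of the support of $h$. On that interior it is positive and continuously differentiable, with $\tilde h'=x(\tilde h-h)$. A change of variables gives
$$\tilde h(x)=\int_0^\infty ye^{-y^2/2}\,h\big(\pm\sqrt{x^2+y^2}\big)\,dy\qquad\text{for }\pm x\ge0.\tag{7}$$

A nonincreasing log-concave function of a convex function is log-concave. So the integrand is jointly log-concave in $(x,y)$ on $\{x<0\}$, and also on $\{x>x_0\}$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\tilde h$ is log-concave on $(-\infty,0)$ and on $(x_0,\infty)$.

It remains to treat $(0,x_0)$. Formula (7) with the minus sign gives $\tilde h(0)\le h(0)$. On $[0,x_0)$ the function $h$ is locally Lipschitz and $(\phi(h-\tilde h))'=\phi h'\ge0$ almost everywhere, so $\tilde h\le h$ there. (This is a case of the known bound on Stein kernels; see Fathi, 2019.) Thus $\tilde h$ is nonincreasing on $(0,x_0)$, and $h/\tilde h$ is nondecreasing and at least one. It follows that $(\log\tilde h)'=-x(h/\tilde h-1)$ is nonincreasing on $(0,x_0)$. Since $(\log\tilde h)'$ is continuous, $\tilde h$ is log-concave.

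Finally, if $X^\circ$ were $N(\mu,1)$, then $x\phi(x)h(x)$ would be a positive multiple of $(x-\mu)\phi(x-\mu)$. Comparing signs gives $\mu=0$. Then $h$ is constant, a contradiction. □

The next lemma is the classical crossing argument.

**Lemma 2.** *Let the densities $p$ and $q$ have the same finite moments of every order below $j$. Suppose there are points $-\infty=x_0\le x_1\le\dots\le x_{j+1}=\infty$ such that $(-1)^{j-i}(q-p)\ge0$ almost everywhere on each $(x_i,x_{i+1})$. If $\psi^{(j)}>0$ and $\psi$ is integrable under both densities, then $\int\psi p\le\int\psi q$. Equality holds only if $p=q$ almost everywhere.*

*Proof.* Suppose $x_1,\dots,x_j$ are not finite and distinct. Then some nonzero polynomial of degree below $j$, multiplied by $q-p$, is nonnegative. The product integrates to zero, so $p=q$.

Otherwise, subtract from $\psi$ its interpolating polynomial of degree below $j$ at $x_1,\dots,x_j$. This leaves $\int\psi(q-p)$ unchanged. The remainder has the sign of $\prod_{i=1}^j(x-x_i)$, which gives the claim. □

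For $b\in\mathbb R$, let $R(b):=\int_0^\infty e^{-x^2/2-bx}dx=\Phi(-b)/\phi(b)$. Let $L_b$ have density $e^{-x^2/2-bx}/R(b)$ on $(0,\infty)$. Write $\ell_b,v_b,\gamma_b$ for its first three cumulants. With primes denoting $d/db$, we have $R'=-\ell R$, $\ell'=-v$, and $v'=-\gamma$. Integration by parts gives the first identity below, and differentiating gives the other two:
$$1/R=b+\ell,\qquad 1-v=\ell/R,\qquad\gamma=(\ell^2-v)/R.\tag{8}$$

**Lemma 3.** *(i) $\ell^2-v>\frac74v^2$. In particular $\gamma>0$, and $v$ decreases strictly from $1$ to $0$ as $b$ runs over $\mathbb R$.*

*(ii) The ratio $v/\ell^2$ is nondecreasing in $b$, and $\ell\le\sqrt v/(1-v)$.*

The positivity of $\gamma$ is due to Sampford (1953).

*Proof.* (i) Let $A:=\ell^2-v$ and $F:=A-\frac74v^2$. By (8), $\ell\gamma=(1-v)A$, so
$$\ell F'=-2v(A+v)+(1-v)A\,\big(1+\tfrac72v\big).$$
At a zero of $F$, this equals $-\frac18v^2(2-7v+49v^2)<0$. So if $F(b_0)\le0$, then $F<0$ on $(b_0,\infty)$.

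As $b\to\infty$, the moments of $bL_b$ converge to those of a standard exponential variable. Hence $v\to0$ and $A/v^2=\ell\gamma/((1-v)v^2)\to2$. So $F$ is eventually positive, and therefore positive everywhere. As $b\to-\infty$, the moments of $L_b+b$ converge to those of $N(0,1)$, so $v\to1$ and $\gamma\to0$.

(ii) Let $a>b$, and let $q$ and $p$ be the densities of $L_a/\ell_a$ and $L_b/\ell_b$. Both have mean one. Since $\ell_a<\ell_b$, the function $\log(q/p)$ is convex on $(0,\infty)$. Lemma 2 with $j=2$ gives $v_a/\ell_a^2\ge v_b/\ell_b^2$.

Differentiating $v/\ell^2$ now gives $\ell\gamma\le2v^2$. This is equivalent to $\ell^2\le v(1+v)/(1-v)$, and the right side is at most $v/(1-v)^2$. □

The inequality we need for the cumulants of a member of $\mathcal S$ is
$$k_2<1\qquad\text{and}\qquad k_4+\frac{k_3^2}{2(1-k_2)}<k_2(1-k_2).\tag{9}$$
We first prove it for a two-parameter family. For $b\in\mathbb R$ and $|b|\le a<\infty$, let $T_{a,b}$ have density proportional to $\exp(-x^2/2-ax^+-bx^-)$, where $x^-:=\max(-x,0)$. Set $T_{\infty,b}:=-L_b$. By dominated convergence, the moments of $T_{a,b}$ are continuous in $(a,b)$, including at $a=\infty$.

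**Lemma 4.** *If $a+b>0$, then $T_{a,b}$ satisfies (9).*

*Proof.* First let $a<\infty$. Define
$$D:=\ell_a+\ell_b,\qquad H:=\frac1{R(a)}+\frac1{R(b)}=a+b+D,$$
$$\eta:=\frac DH\in(0,1),\qquad \xi:=\frac{v_b-v_a}D\ge0,\qquad K:=\frac{\gamma_a+\gamma_b}D>0 .$$
The distribution of $T_{a,b}$ is that of $L_a$ with weight $\pi_+=1/(HR(b))$ mixed with that of $-L_b$ with weight $\pi_-=1/(HR(a))$. So
$$k_2=\pi_+v_a+\pi_-v_b+\pi_+\pi_-D^2 .$$
By (8), $1-v_a=\pi_-H\ell_a$ and $1-v_b=\pi_+H\ell_b$. These give
$$1-k_2=(a+b)\pi_+\pi_-D>0,\qquad \eta\xi=\pi_-\ell_a-\pi_+\ell_b .$$
The formula for $\gamma$ in (8) then gives
$$\eta K=\pi_-(\ell_a^2-v_a)+\pi_+(\ell_b^2-v_b)=\pi_+\pi_-D^2+\eta^2\xi^2-\pi_-v_a-\pi_+v_b.\tag{10}$$

These identities hold on the open set $a+b>0$. The operator $\partial:=\partial_b-\partial_a$ corresponds to exponential tilting, so $\partial k_j=k_{j+1}$. Also
$$\partial(a+b)=0,\qquad\partial\pi_+=\pi_+\pi_-D,\qquad\partial D=-\xi D,\qquad\partial\xi=\xi^2-K .$$
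Let $\lambda:=\partial\log(1-k_2)=-k_3/(1-k_2)$. Then
$$\lambda=(\pi_--\pi_+)D-\xi=\ell_b-\ell_a-\xi+2\eta\xi,\tag{11}$$
$$\partial\lambda=-2\pi_+\pi_-D^2-(\pi_--\pi_+)(v_b-v_a)+K-\xi^2 .$$

We must show that $\Theta:=k_2-k_4/(1-k_2)-\lambda^2/2$ is positive. Since $\partial\lambda=-k_4/(1-k_2)-\lambda^2$, we have $\Theta=k_2+\partial\lambda+\lambda^2/2$. Substituting and using (10),
$$\Theta=(1-\eta)K-(1-\eta^2)\xi^2+\tfrac12\lambda^2.\tag{12}$$
By continuity, (11) and (12) also hold at $a=\infty$, where $\ell_a=v_a=\gamma_a=\eta=0$ and $k_2=v_b<1$. The rest of the proof includes that case.

If $\xi=0$, then (12) is positive. Suppose $\xi>0$, and put $\omega:=\ell_b^2/v_b-1>0$. By lemma 3(ii), $\ell_b^2-\ell_a^2\ge(1+\omega)(v_b-v_a)$. Dividing by $D$ and using (11) gives
$$\lambda\ge(\omega+2\eta)\xi .$$
Next, $\xi^2\le v_b^2/(\ell_bD)$, so lemma 3(i) gives
$$K\ge\frac{\ell_b\gamma_b}{v_b^2}\,\xi^2=\Big(\frac{\omega}{v_b}-\omega\Big)\xi^2\ge\Big(\frac74-\omega\Big)\xi^2 .$$
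Insert both bounds in (12), and use $\frac12(\omega+2\eta)^2\ge\frac12(1-\eta)\omega^2+2\eta^2$. We obtain
$$\frac\Theta{\xi^2}\ge(1-\eta)\Big(\frac74-\omega+\frac{\omega^2}2\Big)-1+3\eta^2\ge\frac54(1-\eta)-1+3\eta^2=\frac{1-5\eta+12\eta^2}4>0 .\qquad\square$$

**Lemma 5.** *Every $W\in\mathcal S$ satisfies (9). Moreover, if $b$ solves $v_b=\operatorname{Var}W$ and $\psi'''>0$, then*
$$\mathbb E\,\psi(W-\mathbb EW)\le\mathbb E\,\psi(L_b-\ell_b)\tag{13}$$
*whenever both sides are finite.*

*Proof.* Assume $\mathbb EW=0$, and let $p$ be the density of $W$. On any interval where a density $q$ equals $\phi$ times a log-affine function, or vanishes, the set $\{p>q\}$ is an interval. We use this fact three times.

*Variance.* Take $q=\phi$. Lemma 2 with $j=2$ gives $k_2(W)<1$.

*Third cumulant.* Take $q$ to be the density of $L_b-\ell_b$, where $v_b=k_2(W)$. To the left of its support, $q-p\le0$. So $q-p$ has the sign pattern $-,+,-,+$, and lemma 2 with $j=3$ gives (13).

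Define a continuous function $\Gamma$ on $(0,1]$ by $\Gamma(v_b):=\gamma_b$ and $\Gamma(1):=0$. Applying (13) to $\pm W$ with $\psi(x)=x^3$ gives $|k_3(W)|\le\Gamma(k_2(W))$. After a reflection, $k_3(W)=-\vartheta\,\Gamma(k_2(W))$ for some $\vartheta\in[0,1]$.

*Matching.* On the compact rectangle $(b,\,a-|b|)\in[-B,B]\times[0,\infty]$, consider the continuous functions
$$F_1:=k_2(T_{a,b})-k_2(W),\qquad F_2:=k_3(T_{a,b})+\vartheta\,\Gamma(k_2(T_{a,b})).$$
For large $B$, their signs on the four sides are as follows.

- If $a=|b|$, then $T_{a,b}$ is symmetric or normal, so $F_2\ge0$.
- If $a=\infty$, then $F_2=(\vartheta-1)\gamma_b\le0$.
- If $b=B$, then $\mathbb ET_{a,b}^2\le\ell_B^2+v_B$. This bound tends to zero, so $F_1<0$.
- If $b=-B$, then $T_{a,b}+B$ has an unnormalized density between $\phi1_{(-\infty,B)}$ and $\phi$. Its variance tends to one uniformly in $a$, so $F_1>0$.

The Poincaré–Miranda theorem (Kulpa, 1997) states that two continuous functions on a rectangle have a common zero if each takes weakly opposite signs on its own pair of opposite sides. So some $T=T_{a,b}$ has the same $k_2$ and $k_3$ as $W$. Since $k_2(T)<1$, we have $a+b>0$.

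*Fourth cumulant.* Take $q$ to be the density of $T-\mathbb ET$. The set $\{p>q\}$ is a union of at most two intervals, so $q-p$ has the sign pattern $+,-,+,-,+$. Lemma 2 with $j=4$ gives $k_4(W)\le k_4(T)$. Lemma 4 now gives (9). □

The coefficient one on the right side of (9) is best possible. For $a=b\downarrow0$ we have $\xi=\lambda=0$ and $\eta,k_2\to1$, so (12) gives $k_4/(k_2(1-k_2))\to1$.

*Proof of Proposition 2.* **Monotonicity.** The posterior density of $\sqrt\tau\Delta$ given $t$ is proportional to $\phi(x)e^{tx}g(x/\sqrt\tau)$. It belongs to $\mathcal S$, because an integrable $g$ cannot be log-affine on all of $\mathbb R$. By lemma 1, $W_n\in\mathcal S$. By lemma 5, $k_2<1$ and $2k_3^2+5k_4<5k_2(1-k_2)$. So (2) and (3) give
$$\varepsilon(n)>-2,\qquad 4n\,\varepsilon'(n)<-k_2(1-k_2)<0 .$$

**Large $n$.** Let $g$ be any probability density that is continuous at $x$. For each $j\ge0$, as $\tau\to\infty$,
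$$\int y^j\phi(y-t)\,g(x+y/\sqrt\tau)\,dy\to g(x)\int y^j\phi(y-t)\,dy,\tag{14}$$
locally uniformly in $t$. Indeed, continuity controls the region $|y|\le\zeta\sqrt\tau$ for small $\zeta>0$. The rest of the integral is at most $\sqrt\tau\sup_{|y|>\zeta\sqrt\tau}|y|^j\phi(y-t)$, which tends to zero.

With $x=0$, this gives $\kappa_1(t)\to t$, $\kappa_2(t)\to1$, and $\sqrt\tau\,\nu(t)\to g(0)$. Hence $t_n^*\to0$, and (5) gives
$$n^2f'(n)\to\sigma^2g(0)/2.\tag{15}$$
The elasticity of $n^2f'(n)$ is $2+\varepsilon>0$, which proves part 3. Since $\varepsilon$ is monotone and the limit in (15) is finite and positive, $\varepsilon\to-2$.

**Small $n$.** The number $y_n:=\sqrt\tau\,t_n^*$ is the root in $y$ of $\int\delta e^{y\delta-\tau\delta^2/2}g(\delta)\,d\delta$.

An integrable log-concave function decays exponentially, so the moment generating function of $G$ is finite on an open interval containing zero. It diverges at both ends of this interval, by Fatou's lemma and the mass on both sides of zero. It therefore has a unique minimizer $y_0$, and $y_0=0$ if and only if $M=0$.

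Dominated convergence at points on either side of $y_0$ shows that $y_n\to y_0$ as $n\to0$. The moments of $X_n/\sqrt\tau$ then converge to those of the density proportional to $e^{y_0\delta}g(\delta)$. By (6),
$$r_n=O(\sqrt\tau),\qquad k_2=O(\tau),\qquad k_1=-y_n/\sqrt\tau+O(\sqrt\tau).$$

If $M\ne0$, then (2) gives $\varepsilon\to\infty$, and so $f'(0+)=0$. If $M=0$, then (6) gives $\dot y_n=\sqrt\tau\,r_n=O(\tau)$, so $y_n=O(\tau)$ and $k_1\to0$. In that case $\varepsilon\to-1/2$ and $f'(0+)=\infty$.

Finally, $0\le f\le\mathbb E|\Delta|$. The total variation distance between $N(\sqrt\tau\delta,1)$ and $N(0,1)$ is at most $\sqrt\tau|\delta|$. So every rule has $\mathbb E[S\Delta]\le M^++\sqrt\tau\,\mathbb E\Delta^2$, and $f$ is continuous at zero. The convexity statements follow because $f''$ has the sign of $\varepsilon$. □

### A.3 Proof of Proposition 3

*Proof.* **Parts 1 and 2.** The function $f(n)-cn$ is continuous, vanishes at zero, is positive somewhere, and tends to $-\infty$. So it has an interior maximum, and $\sup f'>c$.

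By proposition 2, $f'$ crosses $c$ exactly once on $(\hat n,\infty)$. If $M\neq0$, it also crosses once on $(0,\hat n)$, at a local minimum where $f(n)<cn$. This proves part 1.

Part 3 of proposition 2 gives $c\,n^{*2}=n^{*2}f'(n^*)<\sigma^2g(0)/2$. As $c\to0$ we have $n^*\to\infty$, so the ratio of the two sides tends to one.

**Part 3.** At the optimum, $f(n^*)>n^*f'(n^*)$. It therefore suffices to show that $|t_n^*|\ge z:=8/5$ implies $f(n)<nf'(n)$. Replacing $\Delta$ by $-\Delta$ preserves $f$ and changes the sign of $t_n^*$, so assume $t_n^*\ge z$.

Write $X=X_n$. Since $\Phi(Y)=\phi(Y)R(-Y)$, equation (5) gives
$$\frac{f(n)+M^+}{nf'(n)}=\frac{2\,\mathbb E[XR(t_n^*-X)]}{\mathbb EX^2}.\tag{16}$$
For $t>0$, the expectation
$$\mathbb E[XR(t-X)]=\int_0^\infty e^{-y^2/2-ty}\,\mathbb E[Xe^{yX}]\,dy$$
is finite, because $h$ in lemma 1 is bounded. It decreases in $t$, because $\mathbb E[Xe^{yX}]\ge0$. So it is enough to show that $\mathbb E\psi(X)<\frac12\mathbb EX^2$ for $\psi(x):=xR(z-x)$.

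The function $\Lambda(w):=R(-w)$ has positive derivatives of all orders and satisfies $\Lambda'=1+w\Lambda$. Hence $\psi'''(x)=\Lambda^{(4)}(x-z)+z\Lambda'''(x-z)>0$, and (13) applies.

Choose $b$ with $v:=v_b=\mathbb EX^2$. Put $\ell:=\ell_b$, $u:=1-v$, and $\chi:=1/R(b)=b+\ell=u/\ell$. Then
$$\mathbb E\psi(X)\le\frac{\chi}{\phi(\ell+z)}\int_0^\infty(y-\ell)\,e^{-(\chi+z)y}\,\Phi(y-\ell-z)\,dy=\frac{1-u\,(z-v/\ell)\,R(\ell+z)}{(\chi+z)^2}.$$
The equality follows from one integration by parts and $\mathbb E[L_b-\ell]=0$. The right side is below $v/2$ if and only if
$$Q:=(z^2-2)\frac vu+2z\frac v\ell+\frac{uv}{\ell^2}+2\Big(z-\frac v\ell\Big)R(\ell+z)>2 .$$

We have $v/\ell<\sqrt v<z$. For $x>0$, (8) gives $\ell_x<R(x)<1/x$, and hence $R(x)>1/(x+1/x)$. So $R(\ell+z)>1/(\ell+2.225)$. Using also $3.2-2/2.225>2.3$,
$$Q>0.56\,\frac vu+2.3\,\frac v\ell+\frac{uv}{\ell^2}+\frac{3.2}{\ell+2.225}.$$
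Now substitute $\ell\le\sqrt v/u$ from lemma 3(ii). Use $\sqrt v+2.225(1-v)<2.34$ in the last term, and $\sqrt v\ge(1-u)(1+u/2)$ in the second. This gives
$$Q>0.56\,\frac{1-u}u+2.3\,u\Big(1-\frac u2-\frac{u^2}2\Big)+u^3+1.36\,u\ge\frac{0.56}u-0.56+3.66\,u-1.3\,u^2 .$$
Consequently,
$$u(Q-2)>1.3\,(1-u)\big(u-\tfrac12\big)^2+\big(0.235-0.935\,u+1.06\,u^2\big)>0,$$
because the last quadratic has a negative discriminant. This proves the bound.

For the final claim, fix $t\in(0,\sqrt2)$ and $n>0$. Choose a Gaussian prior with $M<0$ such that $t_n^*=t$. Then (16) equals $2\int_0^\infty ye^{-ty-(1-\theta_n)y^2/2}dy$, which tends to $2/t^2>1$ as $\theta_n\to1$. So for large $s$ and $c:=f'(n)$, we have $f(n)>cn$. By the proof of part 1, $n=n^*$. □

### A.4 Proof of Proposition 4

*Proof.* The set where experimenting is strictly profitable is open. On it, $n^*$ is the unique solution of $f'(n)=c$ with $f''(n)<0$. So $n^*$ is smooth in the parameters.

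**Part 1.** We have $f(n)=\mathbb E[(M+s\,\mathbb E[Z\mid\hat\Delta])^+]-M^+$, and the distribution of $\mathbb E[Z\mid\hat\Delta]$ does not depend on $M$. So $f(n)$ is nondecreasing in $M$ for $M\le0$ and nonincreasing for $M\ge0$. The profitable values of $M$, if there are any, thus form an interval containing zero.

Fix $n$, and let $\nu$ and $\kappa_j$ refer to the prior $sZ$. Under the prior $M+sZ$, the threshold is $t_n^*=t+\sqrt\tau M$, where $t=t(M)$ solves $\kappa_1(t)=-\sqrt\tau M$. Note that $t'(M)<0$. By (5), $2n\sqrt\tau f'(n)=\nu(t)\kappa_2(t)$. By (4), (6), and lemma 5,
$$(\log\nu\kappa_2)'=\kappa_1-t+\frac{\kappa_3}{\kappa_2}=r_n-t_n^*=2n\frac{\partial t_n^*}{\partial n},$$
$$(\log\nu\kappa_2)''=\frac{\kappa_4-\kappa_2(1-\kappa_2)}{\kappa_2}-\frac{\kappa_3^2}{\kappa_2^2}<0 .$$

The first line gives the sign of $\partial n^*/\partial M=-f_{nM}/f_{nn}$. The second shows that $f_{nMM}<0$ wherever $f_{nM}=0$. At any critical point of $n^*$, therefore, $\partial^2n^*/\partial M^2=-f_{nMM}/f_{nn}<0$. So there is at most one critical point, and $n^*$ is strictly quasiconcave. If $Z$ is symmetric, then $n^*$ is even in $M$ and the critical point is zero.

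**Part 2.** As in AMMV, rescaling gives $f(n)=sF(ns^2/\sigma^2)$, where $F$ is the production function for the prior $M/s+Z$ with unit noise. The first-order condition is $F'(ns^2/\sigma^2)=c\sigma^2/s^3$. Experimenting is strictly profitable when $c\sigma^2/s^3<\sup_xF(x)/x$.

By proposition 2, $x\mapsto\log F'(e^x)$ is strictly concave. The inverse $\Psi$ of its decreasing branch is then strictly concave, with derivative $1/\varepsilon$. All the claims follow from $-2<\varepsilon(n^*)<0$ and
$$\log n^*=2\log\sigma-2\log s+\Psi(\log c+2\log\sigma-3\log s).\qquad\square$$

### A.5 Proof of Proposition 5

*Proof.* If $g$ is log-concave, then so is the prior of every continuation problem, and proposition 2 applies.

Conversely, suppose $\varepsilon$ is nonincreasing in every continuation problem. The proof of (15) used only a density that is continuous and positive at zero. So $n^2f'(n)$ has a positive limit in each such problem. This forces $\varepsilon\ge-2$ everywhere, since otherwise monotonicity would give $n^2f'(n)\to0$.

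Fix $\tau>0$ and $t\in\mathbb R$, and let $\nu$ and $\kappa_j$ refer to the prior $g$ at precision $\tau$. Set $d:=\kappa_1(t)/\sqrt\tau\in J$. For $\beta\in(0,1)$, consider a pilot of precision $(1-\beta)\tau$ followed by an experiment of precision $\beta\tau$.

The final posterior depends only on the precision-weighted average of the two signals. Its mean is $d$ exactly when that average is $t/\sqrt\tau$. So the posterior at the threshold does not depend on the pilot result, while the threshold itself is a nonconstant affine function of that result. By (6), we can choose the pilot result so that $k_1=0$.

Then (2) and $\varepsilon\ge-2$ give $k_2\le1$. By (6), this says
$$\beta\Big(\kappa_2+\frac{\kappa_4}{3\kappa_2}-\frac{\kappa_3^2}{4\kappa_2^2}\Big)\le1 .$$
Letting $\beta\to1$ and using (4),
$$\big(\log\nu\kappa_2^{1/3}\big)''=\kappa_2-1+\frac{\kappa_4}{3\kappa_2}-\frac{\kappa_3^2}{3\kappa_2^2}\le0 .$$
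Hence $x\mapsto\sqrt\tau\,\nu(\sqrt\tau x)\,\kappa_2(\sqrt\tau x)^{1/3}$ is log-concave for every $\tau$. By (14), it converges to $g(x)$ for each $x\in J$ as $\tau\to\infty$. So $g$ is log-concave. □

## References

Azevedo, E. M., A. Deng, J. L. Montiel Olea, J. Rao, and E. G. Weyl. 2020. A/B testing with fat tails. *Journal of Political Economy*, 128(12):4614–4672.

Azevedo, E. M., D. Mao, J. L. Montiel Olea, and A. Velez. 2021. The A/B testing problem with Gaussian priors. Working paper, March 23. A revised version appeared in the *Journal of Economic Theory* in 2023. We cite the numbering of the 2021 version.

Chade, H. and E. Schlee. 2002. Another look at the Radner–Stiglitz nonconcavity in the value of information. *Journal of Economic Theory*, 107(2):421–452.

Eskenazis, A., P. Nayar, and T. Tkocz. 2018. Sharp comparison of moments and the log-concave moment problem. *Advances in Mathematics*, 334:389–416.

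Fathi, M. 2019. Stein kernels and moment maps. *Annals of Probability*, 47(4):2172–2185.

Frazier, P. I. and W. B. Powell. 2010. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 7(4):378–403.

Goldstein, L. and G. Reinert. 1997. Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7(4):935–952.

Grundy, P., M. Healy, and D. Rees. 1956. Economic choice of the amount of experimentation. *Journal of the Royal Statistical Society, Series B*, 18(1):32–49.

Karlin, S. and A. Novikoff. 1963. Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4):1251–1279.

Keppo, J., G. Moscarini, and L. Smith. 2008. The demand for information: More heat than light. *Journal of Economic Theory*, 138(1):21–50.

Kulpa, W. 1997. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104(6):545–550.

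Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34:335–343.

Radner, R. and J. Stiglitz. 1984. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, 33–52.

Raiffa, H. and R. Schlaifer. 1961. *Applied Statistical Decision Theory*. Harvard University.

Sampford, M. R. 1953. Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, 24(1):130–132.

Sudijono, T., S. Ejdemyr, A. Lal, and M. Tingley. 2024. Optimizing returns from experimentation programs. arXiv:2412.05508.

You, Z. 2026. Using prior studies to design experiments: An empirical Bayes approach. arXiv:2602.20581.
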